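# An Information-Theoretic Converse for Concept Learning: Models That Cannot Memorize Can Only Peel

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based theories of language model scaling assume that a model learns concepts from texts by *peeling*, as an erasure decoder does. Their conclusions therefore describe one algorithm, and leave open whether a better one would scale differently. We prove a converse. Suppose that concepts take values in a large alphabet and that texts relate them generically. Consider any learner that reads the corpus a bounded number of times on average, in any adaptive order and with unlimited computation, but whose memory is small compared with the corpus. On every concept–text graph, such a learner acquires essentially nothing beyond what peeling small blocks of texts acquires. On the standard random graphs, ordinary peeling is asymptotically optimal. This gives the exact compute-optimal frontier and excess entropy over all such learners. It also shows that emergence and plateaus cannot be removed by a change of architecture, optimizer, or curriculum.

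## 1 Introduction

Compute-optimal training grows model size and dataset size together [2], and some abilities appear abruptly along the way [3]. Several theories explain such observations through latent skills or concepts [4–6]. Nayak and Varshney [1], following Liao, Chang, and Hong [4], postulate that a concept is learned when some text contains it and no other unlearned concept. This rule is the peeling decoder of coding theory [7]. From it they derive equal scaling of parameters and data, and they ask whether better architectures could improve the resulting loss.

Answering that question requires a converse. Counting information does not supply one, because a corpus often determines far more concepts than peeling finds. Nor does computational hardness: when texts express linear relations, Gaussian elimination finds all determined concepts efficiently. We show that a converse follows from two features of training. The model is much smaller than its corpus, and training lasts only a few epochs.

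Earlier lower bounds fall into three groups.

- Raz [8] showed that learning parities efficiently requires quadratic memory. This was extended to broad classes of problems [9] and to multiple passes [10]. Recent work treats planted structures [11] and constraint satisfaction [12]. In these results the data arrive as a stream whose order the learner cannot choose.
- Time–space tradeoffs allow adaptive access. Those based on the Borodin–Cook method [13], including the bounds for linear systems [14, 15], become trivial once the memory can hold the answer. Those for decision problems [16–18] handle larger memory, but do not determine how much of a hidden signal can be recovered.
- Optimality of message passing is known within structured classes such as first-order methods [19]. Wu et al. [20] analyze local streaming algorithms and leave general memory-bounded algorithms open.

The result here allows adaptive access, memory much larger than the answer, and an arbitrary graph known to the learner. Its upper and lower bounds match asymptotically. The contributions are these.

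1. We prove a non-asymptotic converse for every concept–text graph (Theorem 1). No assumption is made on concept frequencies, topics, or hierarchy.
2. We match it with a single-epoch learner given a vanishing amount of side information (Proposition 2 and Corollary 3).
3. For the random graphs of [1, 4], we show that ordinary peeling, with no side information, attains the optimal learning curve, compute frontier, and excess entropy (Propositions 6–8).
4. We exhibit emergence in model size at a fixed dataset. On one corpus, every non-memorizing model learns under 7% of the concepts, while a model that stores the corpus learns at least 90% (Proposition 9).

Three ingredients are borrowed. Cutting a computation into segments, and using a large alphabet to make its access pattern cheap, comes from branching program lower bounds [13, 16]. Replacing data by noise one part at a time is the hybrid method, used for streaming in [21]. Independent posterior samples are a standard device in statistical physics [22]. The main new step is an induction that removes the signal from one group of texts by first removing it from all texts never read in the same segment as that group.

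## 2 Graph-based framework

### 2.1 Texts and concepts

Let $G$ be a bipartite graph with $R$ concepts and $T$ texts. Write $\partial a$ for the concepts of text $a$, and $\partial J=\bigcup_{a\in J}\partial a$. To compare learners, we must say what a text contains.

Each concept $i$ has a *meaning* $x_i$. The meanings are independent and uniform in an alphabet $\Sigma$ of size $Q\ge2$. A text is a question together with its answer, in the spirit of the cloze questions of [5]:

$$Y_a=(f_a,y_a),\qquad f_a:\Sigma^{\partial a}\to\Sigma,\qquad y_a=f_a(x_{\partial a}).$$

The questions $f_a$ are random functions, independent of each other and of $x$.

**Definition.** Let $k\ge2$. A random function $f$ is *$(k,m)$-generic* if every sequence of inputs $u_1,\dots,u_j$ with $1\le j<k$ has a set $\operatorname{sp}(u_1,\dots,u_j)$ of at most $m$ inputs such that

$$\Pr\{f(u_1)=\dots=f(u_j)=f(u)\}\le \frac2Q\,\Pr\{f(u_1)=\dots=f(u_j)\} \tag{1}$$

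for every $u$ outside that set. We also require $\operatorname{sp}(u_1)=\{u_1\}$.

The parameter $k$ measures how varied the questions are. Fixing some arguments of $f$ preserves genericity. Here are three examples for a text of degree $d$.

- **Linear questions.** Let $\Sigma=\mathbb F_q^\kappa$ and let $f$ be a uniformly random $\mathbb F_q$-linear map. Taking affine hulls shows that $f$ is $(k,q^k)$-generic for every $k$. The text occupies $d\kappa+1$ symbols of $\Sigma$.
- **Polynomial questions.** Any $k$-wise independent uniform function is $(k,k)$-generic. With the polynomial construction [23], the text occupies $dk+1$ symbols.
- **Additive questions.** A sum $\sum_i\sigma_i(u_i)$ of independent uniform permutations of $\mathbb Z_Q$ is $(k,k^d)$-generic for $k\le Q/2$.

### 2.2 Notation

Sizes and information are measured in symbols. Thus $\log$ has base $Q$, and one concept is worth one unit. One bit is worth

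$$\beta=\log 2=1/\log_2Q.$$

If a text occupies $\tau$ symbols, the dataset size is $D=\tau T$. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy. Conditional relative entropies are averaged over the conditioning. We use the standard variational inequality

$$\mathbb E_\mu\log\Phi\le \mathrm{KL}(\mu\|P)+\log\mathbb E_P\Phi \qquad(\Phi>0). \tag{2}$$

### 2.3 Learners

A *learner of size $N$* has a state $\theta_t$ in a set of at most $Q^N$ elements. At step $t$ it chooses a text $a$ as a function of $(t,\theta_{t-1})$. It then *reads* that text and computes $\theta_t$ from $(t,\theta_{t-1},Y_a)$. These functions are arbitrary. They may depend on $G$, on the laws of the questions, and on independent random coins. The final state $\Theta$ is the trained model.

The state includes the weights, the optimizer state, and any buffer. Reshuffling, replay, data selection, and adaptive curricula are all allowed.

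We also permit a *hint of size $h$*: the initial state $\theta_0$ may depend on the meanings and the corpus, subject to $H(\theta_0)\le h$. Ordinary training has $h=0$.

We measure learning by $I(x;\Theta)$. By Fano's inequality, the expected number of meanings that can be reproduced from $\Theta$ is at most $I(x;\Theta)+\beta R$.

### 2.4 Learning concepts by peeling

Fix $\lambda\in(0,1)$. Starting from $K=\emptyset$, enlarge the set $K$ of learned concepts by two kinds of step.

- A *block step* takes a set $J$ of at most $\lceil\lambda R\rceil$ texts that has a perfect matching with $\partial J\setminus K$, and adds $\partial J$ to $K$.
- A *free step* adds one arbitrary concept.

A set is *$\lambda$-peelable* if it can be reached with at most $\lambda R$ free steps. Let $b_\lambda(G)$ be the largest size of such a set. For $\lambda<1/R$, blocks are single texts and there are no free steps. This is the *ordinary peeling* of [1, 4].

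## 3 Optimality of peeling

### 3.1 The converse and its match

**Theorem 1.** *For every $L\ge1$ and $\lambda\in(0,1)$ there is a constant $A=A(L,\lambda)$ with the following property. Every graph $G$ with $T\le LR$ has a $\lambda$-peelable set $K$, depending only on $G$ and $\lambda$, such that*

$$I(x;\Theta\mid x_K)\;\le\;\lambda R+A\left(h+\frac{N+R}{k}+\beta R\right) \tag{3}$$

*whenever the questions are $(k,m)$-generic with $m\le Q^{\lambda/4}$, and the learner has size $N$, has a hint of size $h$, and makes at most $LR$ reads.*

In particular, $I(x;\Theta)$ exceeds $b_\lambda(G)$ by at most the right side of (3). A peelable concept costs one symbol of memory to retain. Beyond the slack in (3), every further concept costs order $k$ symbols to acquire. For linear or polynomial questions of bounded degree, this is a constant fraction of a whole text.

**Proposition 2.** *Suppose each text occupies at most $\tau$ symbols. For every $\lambda$-peelable $K$, some learner recovers $x_K$ while reading each text at most once, with*

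$$N\le2R+\tau\lceil\lambda R\rceil,\qquad h\le\lambda R+4\beta R.$$

*If $K$ is reached by ordinary peeling and the questions are injective in each argument, then $N=R$ and $h=0$ suffice.*

*Proof.* The hint supplies the meanings for the free steps. At a block step, the learner stores the texts of $J$ and lists their solutions, given the meanings already learned.

An assignment that differs from the truth exactly on a set $S$ satisfies the texts matched to $S$ with probability at most $(2/Q)^{|S|}$. The expected list length is therefore at most $\sum_S2^{|S|}=3^{|J|}$.

The hint also supplies the position of the truth in this list. A positive integer with mean at most $3^{|J|}$ has entropy at most $\log(e3^{|J|})\le4\beta|J|$. The position fits in $|J|$ symbols, so the whole hint fits in $R$ symbols. In the last assertion, each step has a unique solution, found during a single read. ∎

**Corollary 3.** *Take linear questions with $\kappa\to\infty$.*

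*(a) Let $G_R$, $R\to\infty$, be any graphs with bounded text degrees and $T=\Theta(R)$. Among learners with $O(R)$ reads, $N=o(D)$, and $h=o(R)$, the largest value of $\limsup I(x;\Theta)/R$ is*

$$\lim_{\lambda\downarrow0}\ \limsup_{R\to\infty}\ \frac{b_\lambda(G_R)}R .$$

*(b) Let $G$ be fixed, and let $K$ be the output of ordinary peeling. Every learner with boundedly many reads, $N=o(\kappa)$, and $h=0$ has $I(x;\Theta\mid x_K)\to0$.*

*Proof.* For the upper bounds, apply Theorem 1 with $k=\lfloor\lambda\kappa/4\rfloor$ and then let $\lambda\downarrow0$. For attainment in (a), apply Proposition 2 with $\lambda\to0$ sufficiently slowly. ∎

The restriction on reads cannot be dropped. With unlimited reads, a learner of size $O(R)$ can test every assignment. Genericity is also needed: if the questions are fixed in advance, $T$ symbols store the whole corpus.

The rest of this section proves Theorem 1.

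### 3.2 Expansion of the unlearned graph

**Lemma 4.** *There is a $\lambda$-peelable set $K$ such that*

$$|\partial J\setminus K|\ge(1+\lambda)|J| \tag{4}$$

*for every set $J$ of at most $\lceil\lambda R\rceil$ texts, each of which has a concept outside $K$.*

*Proof.* Among all sequences of block steps and free steps, choose one that maximizes

$$|K|-\lambda^{-1}(\text{number of free steps}).$$

The maximum is nonnegative, so there are at most $\lambda R$ free steps.

Suppose some $J$ as in the statement has $|\partial J\setminus K|<|J|$, and take a minimal one. It has at least two texts. Deleting one leaves a nonempty set $J'$ that satisfies Hall's condition and has $|\partial J'\setminus K|=|J'|$. A block step with $J'$ then increases the objective, a contradiction.

Thus every such $J$ can be matched into $\partial J\setminus K$. Put $n=|\partial J\setminus K|$. We can add all $n$ concepts by $n-|J|$ free steps and one block step. Maximality gives $n\le(n-|J|)/\lambda$, which implies (4). ∎

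Fix this $K$ and let $U$ be its complement. Condition on $x_K$, on the texts with $\partial a\subseteq K$, and on the learner's coins. The conditional entropy of the hint averages to at most $h$, and (3) is affine in $h$. It therefore suffices to prove (3) for each value of this conditioning.

For the rest of the proof, $x$ means $x_U$ and $\partial a$ means $\partial a\cap U$. Only texts that meet $U$ are called texts.

### 3.3 Fixing the reading schedule

Put $\varepsilon=\lambda^2/(4L)$. Cut the run into segments of at most $\max\{1,\lfloor\varepsilon R\rfloor\}$ reads, using $B\le2L/\varepsilon+1$ segments. Let $I_j$ be the set of texts read in segment $j$. The *schedule* $s=(\theta_0,I_1,\dots,I_B)$ satisfies

$$H(s)\le h+BT\beta. \tag{5}$$

Now fix a value of $s$ and discard the texts in no $I_j$. For an arbitrary corpus, define $\pi_0=\theta_0$, and let $\pi_j$ be the result of running segment $j$ from state $\pi_{j-1}$. Set $\pi_j=\bot$ if that segment requests a text outside $I_j$, or if $\pi_{j-1}=\bot$.

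Then $\pi_j$ is a function of $(\pi_{j-1},Y_{I_j})$ and takes at most $Q^{N+1}$ values. When the actual schedule is $s$, we have $\pi_B=\Theta$.

If $\varepsilon R\ge1$, let $Z$ be the set of texts lying in more than $2L/\lambda$ of the sets $I_j$. Otherwise let $Z=\emptyset$. In both cases $|Z|\le\lambda R/2$.

Partition the other texts into *cells* according to the set of segments that read them. There are at most $2^B$ cells. The *environment* of a cell $c$ is

$$\Gamma(c)=Z\cup\bigcup_{j:\,c\subseteq I_j}I_j .$$

It is the union of $Z$ and some cells. If $\varepsilon R\ge1$, its size is at most $\lambda R/2+(2L/\lambda)\varepsilon R=\lambda R$. Otherwise it is a single text. Hence (4) holds for every subset of every environment.

### 3.4 Replacing answers by noise

Let $M$ be the union of $Z$ and some cells. Define the law $P_M$ by drawing meanings and questions as usual, giving the texts in $M$ their correct answers, and giving all other texts independent uniform answers.

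Let $P_\emptyset$ be the law in which all answers are uniform. Under it, $x$ is independent of the corpus, whose law is a product $p=\bigotimes_a p_a$. If $\operatorname{Sol}_M$ is the set of assignments satisfying the texts in $M$, then

$$P_M(x,Y)=Q^{|M|}\,\mathbf 1\{x\in\operatorname{Sol}_M\}\,P_\emptyset(x,Y). \tag{6}$$

Put $\Delta=(N+R)/k+\beta R$. For a random variable $X$, write *$P\preceq_A P'$ on $X$* if every law $\mu$ of $X$ satisfies

$$\mathrm{KL}(\mu\|P'_X)+\Delta\le A\,\big(\mathrm{KL}(\mu\|P_X)+\Delta\big).$$

This relation is transitive, and the constants multiply. It also passes from $X$ to any function $g(X)$. To see this, extend a law of $g(X)$ by the conditional law of $X$ under $P$, and apply data processing.

**Lemma 5.** *There are constants $A_0\le A_1\le\dots\le A_B$, depending only on $L$ and $\lambda$, such that for every $M$ and every cell $c\subseteq M$,*

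$$P_M\preceq_{A_j}P_{M\setminus c}\quad\text{on }(x,Y_{-c},\pi_{\le j}).$$

*Here $Y_{-c}$ denotes all texts outside $c$.*

*Proof.* We induct on $j$, treating all $M$ and $c$ together. For $j=0$ the two laws agree, so $A_0=1$.

If $c$ is disjoint from $I_j$, then $\pi_j$ is a function of $(Y_{-c},\pi_{j-1})$, and the induction hypothesis applies directly. So suppose $c\subseteq I_j$, and write

$$\Gamma=\Gamma(c),\qquad M'=M\cap\Gamma,\qquad W=(Y_{\Gamma\setminus c},\pi_{\le j}),\qquad V=(Y_c,W).$$

*Step 1: remove the signal outside the environment.* Let $c'$ be any cell outside $\Gamma$. Since $I_j\subseteq\Gamma$, the pair $(x,V)$ is a function of $(x,Y_{-c'},\pi_{\le j-1})$. Apply the induction hypothesis to the cells of $M\setminus\Gamma$, one after another. This gives

$$P_M\preceq_{A'}P_{M'}\quad\text{on }(x,V),\qquad A'=A_{j-1}^{2^B}. \tag{7}$$

*Step 2: compute the cost of removing $c$.* Let $\mu$ be a law of $(x,Y_{-c},\pi_{\le j})$ with $\alpha:=\mathrm{KL}(\mu\|P_M)<\infty$. Extend it by drawing $Y_c$ from its conditional law under $P_M$. This leaves the divergence equal to $\alpha$. Let $\alpha'$ be the divergence of its $(x,V)$ marginal from that of $P_{M'}$. By (7),

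$$\alpha'\le A'(\alpha+\Delta). \tag{8}$$

Let $F$ be the set of values of $Y_c$ that reproduce the recorded transitions in those segments, up to segment $j$, that contain $c$. These segments read only texts of $\Gamma$, so $F$ is a function of $W$. The other transitions do not involve $Y_c$. Let $F_x\subseteq F$ consist of the values satisfied by $x$. By (6),

$$\frac{P_M(x,Y_{-c},\pi_{\le j})}{P_{M\setminus c}(x,Y_{-c},\pi_{\le j})}=Q^{|c|}\,\frac{p_c(F_x)}{p_c(F)}. \tag{9}$$

Under $\mu$, the law of $Y_c$ given $(x,W)$ is $p_c$ conditioned on $F_x$. Its law given $W$ is supported on $F$. Therefore

$$\mathrm{KL}(\mu_{Y_c|x,W}\|p_c)=-\mathbb E\log p_c(F_x),\qquad \mathrm{KL}(\mu_{Y_c|W}\|p_c)\ge-\mathbb E\log p_c(F).$$

The difference of these two divergences is $I_\mu(x;Y_c\mid W)$. Taking the expected logarithm of (9) now gives, on $(x,Y_{-c},\pi_{\le j})$,

$$\mathrm{KL}(\mu\|P_{M\setminus c})\le\alpha+|c|-I_\mu(x;Y_c\mid W). \tag{10}$$

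*Step 3: each text of $c$ still carries almost one symbol about $x$.* Appendix A uses genericity and the expansion (4) to prove

$$|c|-I_\mu(x;Y_c\mid W)\le\frac2\lambda\big(2\alpha+\alpha'+(R+3T)\beta\big)+T\big(\beta+Q^{-\lambda/4}\big)+\frac{\alpha+T+B(N+1)}k. \tag{11}$$

We have $T\le LR$ and $Q^{-\lambda/4}\le6\beta/\lambda$. Together with (8), these bound the right side of (11) by a constant times $\alpha+\Delta$. The constant depends only on $L$, $\lambda$, and $A_{j-1}$. Substituting in (10) completes the induction. ∎

*Proof of Theorem 1.* Let $P$ be the true law. Removing all cells by Lemma 5 gives $P\preceq_{A''}P_Z$ on $(x,\pi_B)$, where $A''=A_B^{2^B}$.

Let $\mu_s$ be the true law of $(x,\pi_B)$ conditioned on the schedule being $s$. Then $\mathrm{KL}(\mu_s\|P)\le\log(1/\Pr\{s\})$. Under $P_\emptyset$, the meanings are uniform and independent of $\pi_B$. Also $P_Z\le Q^{|Z|}P_\emptyset$. Hence

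$$|U|-H_{\mu_s}(x\mid\Theta)\le\mathrm{KL}(\mu_s\|P_\emptyset)\le|Z|+\mathrm{KL}(\mu_s\|P_Z)\le\frac{\lambda R}2+A''\Big(\log\frac1{\Pr\{s\}}+\Delta\Big).$$

Average over $s$ and use $H(x\mid\Theta)\ge H(x\mid\Theta,s)$. This gives

$$I(x;\Theta)\le\lambda R/2+A''\big(H(s)+\Delta\big).$$

Inequality (5) now yields (3). ∎

## 4 The scaling phenomena for all learners

We now use the random graphs of [1, 4]. Each text independently draws a degree and then a uniform set of that many concepts. The degree law converges, together with its mean, to a law with finite mean and generating function $\Omega$. Assume $\Omega'(0)>0$. The binomial ensemble of [1] has $\Omega(z)=e^{d_t(z-1)}$.

Let $T/R\to r\in(0,\infty)$, and let $z=z(r)<1$ be the smallest solution in $[0,1]$ of

$$z=1-e^{-r\Omega'(z)}. \tag{12}$$

At this solution, $r(1-z)\Omega''(z)\le1$. Call $r$ *regular* if the inequality is strict. Equality makes $r$ a critical value of the nonconstant analytic function $g(z)=-\ln(1-z)/\Omega'(z)$. Thus all but countably many $r$ are regular.

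Throughout this section, $k,Q\to\infty$ and $m=Q^{o(1)}$. With probability $1-o(1)$, all questions are assumed injective in each argument. A learner is *non-memorizing* if it has $N=o(kR)$, has no hint, and makes $O(T)$ reads. For example, linear questions with $\kappa\to\infty$ and $q/R\to\infty$ meet these assumptions for any $N=o(\kappa R)$, with a suitable $k=o(\kappa)$.

### 4.1 Compute-optimal scaling rule

**Proposition 6.** *For regular $r$, every non-memorizing learner satisfies*

$$I(x;\Theta\mid G)\le(z(r)+o(1))R.$$

*Ordinary peeling attains this value with $N=R$, reading each text at most once.*

*Proof.* Fix $\delta>0$. Appendix B provides $\lambda\le\delta$ such that $b_\lambda(G)\le(z+\delta)R$ with probability at least $1-\delta$ for large $R$. Theorem 1 then gives $I(x;\Theta\mid G)\le(z+3\delta+o(1))R$.

Appendix B also records that ordinary peeling reaches $(z-o(1))R$ concepts with high probability. Proposition 2 recovers their meanings. ∎

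The peeling learner uses the graph to choose its reading order. If the graph is not known in advance, one extra epoch and $O(R\log_2R)$ bits suffice to record it.

As in [1], set $N=\varsigma R$ and $D=\tau T$, where $\tau$ is now the mean text length. The budget $6ND\le C$ becomes $RT\le C'$, with $C'=C/(6\varsigma\tau)$. We allow any fixed number of epochs without charging for them.

**Proposition 7.** *Let $1\le\varsigma=o(k)$ and $C'\to\infty$. The maximum of $I(x;\Theta\mid G)$ over all $R,T$ with $RT\le C'$, and over all these learners, is*

$$(\gamma+o(1))\sqrt{C'},\qquad \gamma=\sup_{r>0}\frac{z(r)}{\sqrt r}.$$

*Every asymptotically optimal allocation has both $R$ and $T$ of order $\sqrt{C'}$.*

*Proof.* We always have $I(x;\Theta\mid G)\le\min(R,T)$. An allocation that learns order $\sqrt{C'}$ must therefore have both $R$ and $T$ of that order.

Pass to a subsequence with $T/R\to r$. For regular $r'>r$, add texts that the learner ignores and apply Proposition 6. The information learned is at most

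$$(z(r')+o(1))\sqrt{C'/r}\le\big(\gamma\sqrt{r'/r}+o(1)\big)\sqrt{C'}.$$

Let $r'\downarrow r$. Conversely, peeling attains $z(r)/\sqrt r$ at every regular $r$. These points are dense and $z$ is nondecreasing, so their supremum is $\gamma$. ∎

Thus the objective optimized in [1] is, to leading order, the optimum over all non-memorizing learners.

### 4.2 Excess entropy

Draw a fresh text $(\partial_0,f_0,y_0)$ from the ensemble. The meanings determine its answer. The best excess entropy available from the trained model is therefore

$$\mathcal E=H(y_0\mid\partial_0,f_0,\Theta,G).$$

**Proposition 8.** *For regular $r$, every non-memorizing learner has $\mathcal E\ge1-\Omega(z(r))-o(1)$. Ordinary peeling attains this value.*

*Proof.* Take $\delta$ and $\lambda$ as in Proposition 6. Fix $G$, let $K$ be the set from Theorem 1, and let $U$ be its complement. For $S\subseteq U$, put $e(S)=|S|-H(x_S\mid\Theta,x_K)$. Theorem 1 gives $e(U)\le(\lambda+o(1))R$.

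Given $|\partial_0|=d$, Shearer's inequality gives

$$\mathbb E\,e(\partial_0\cap U)\le\frac dR\,e(U)\le d\lambda+o(1).$$

Suppose $\partial_0$ contains some $i\in U$ and $f_0$ is injective in each argument. Given the other meanings in the text, $y_0$ determines $x_i$. Its conditional entropy is thus at least $1-e(\partial_0\cap U)$.

The probability that $\partial_0\subseteq K$ is at most $(z+\delta)^d+\delta$. Let $R\to\infty$ and then $\delta\downarrow0$, and sum over $d$ by Fatou's lemma. This proves the lower bound.

Peeling answers a fresh text whenever all its concepts have been learned. This has probability at least $\Omega(z)-o(1)$, and any other answer has entropy at most one. ∎

In this setting, no better architecture can lower the excess entropy. It also has a positive limit at every fixed regular $r$, so scaling this ensemble at a fixed ratio $T/R$ does not drive it to zero.

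### 4.3 Emergence

For the binomial ensemble, $g(z)=-\ln(1-z)\,e^{d_t(1-z)}/d_t$. This function fails to be monotone exactly when $d_t>e$, and then $z(r)$ has a jump.

For the value $d_t=6$ used in [1], the jump occurs at $r^*\approx4.53$, from about $0.185$ to more than $0.99$. By Proposition 8, the optimal logarithmic loss jumps too, so this emergence does not come from thresholding a smooth metric. The compute optimum $\gamma\approx0.47$ is approached just above $r^*$.

There is also emergence in model size when the dataset is held fixed.

**Proposition 9.** *Let $d_t=6$ and $T=3R$. For large $R$, every non-memorizing learner has $I(x;\Theta\mid G)<0.07R$. A learner that stores the corpus has $I(x;\Theta\mid G)\ge(0.9-o(1))R$.*

*Proof.* The ratio $r=3$ is regular, with $z(3)\approx0.063$. Proposition 6 gives the first claim.

A text meets a fixed set of $\sigma R$ concepts with probability at least $1-e^{-6\sigma}$. For $\sigma\in[0.1,1]$, this exceeds $\sigma/3+0.41$. By Hoeffding's inequality, the set meets fewer than $\sigma R$ texts with probability at most $e^{-6(0.41)^2R}\le e^{-R}$. A union bound over $2^R$ sets shows that, with high probability, every set $S$ with $|S|\ge0.1R$ meets at least $|S|$ texts.

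On such a graph, classify the solutions of the corpus by the set on which they differ from $x$. By (1), their expected number is at most $2^{R+T}Q^{0.1R}$. The entropy of $x$ given the corpus is therefore at most $0.1R+4\beta R$. ∎

The knowledge in this corpus fits in $R$ symbols. Acquiring it in boundedly many epochs requires a model larger by a factor of order $k$.

### 4.4 Plateauing

The optimum in Propositions 6 and 8 does not depend on the fixed number of epochs. It is also the same for all sizes between $R$ and $o(kR)$. At a fixed dataset, performance therefore has a plateau over an unbounded range of model sizes.

Multiple plateaus in dataset size are unavoidable for some corpora. Take a disjoint union of finitely many equally large binomial ensembles, with distinct mean degrees above $e$, each representing a topic. Block steps split across topics, so Appendix B applies to each part. The optimal learning curve is then the average of their functions $z(r)$. The threshold $r^*$ increases strictly with $d_t$, so this curve has one jump per topic. For large degrees, each $z(r)$ is near zero before its jump and near one after it, and the curve is close to a staircase.

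## 5 Conclusion

Peeling was introduced into scaling theory as a model of training. For generic texts over a large concept alphabet, it is also the limit of training when memory is small compared with the corpus and epochs are few. Block peeling gives this limit on arbitrary graphs, and ordinary peeling gives it on the standard random ensembles.

Several questions remain. The proof gives a constant $A$ that is doubly exponential in a polynomial of $L/\lambda$, so it does not yield useful numerical bounds for present models. It uses a large alphabet to pay for the reading schedule, and does not cover binary meanings. We have treated the concept layer of [1], but not its skill hierarchy. Finally, the converse applies to gradient descent, but we have not shown that gradient descent attains it, or that natural language satisfies the genericity condition.

## Appendix A: Calculation of the information in a cell

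We prove (11), using the notation of Lemma 5. Unmarked entropies and expectations refer to the extended law $\mu$. Under this law, $x$ satisfies all texts in $M$ almost surely. Put $n_0=|U|-|M'|$.

### A.1 The posterior has high entropy

Under $P_{M'}$, the meanings are uniform on $\operatorname{Sol}_{M'}$ given the corpus. The variable $V$ is a function of the corpus and determines $\operatorname{Sol}_{M'}$. The meanings are therefore also uniform on this set given $V$. The chain rule for $\alpha'$ gives

$$H(x\mid V)\ge\mathbb E\log|\operatorname{Sol}_{M'}|-\alpha'.$$

The texts of $M'$ have the same law under $P_M$ and $P_{M'}$. By (6), the mean of $Q^{n_0}/|\operatorname{Sol}_{M'}|$ under this law is at most one. Applying (2), we obtain

$$H(x\mid V)\ge n_0-\alpha-\alpha'. \tag{13}$$

### A.2 Few texts have predictable meanings

For $J\subseteq c$, let $n_J$ count the assignments $x'$ that agree with $x$ on $\partial J$ and satisfy $f_a(x'_{\partial a})=f_a(x_{\partial a})$ for all $a\in M'$.

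Consider the assignments that differ from $x$ exactly on $S\subseteq U\setminus\partial J$. Let $J'\supseteq J$ be the set of texts in $M'$ that miss $S$. By (4), $|S|\le|U|-(1+\lambda)|J'|$. Under $P_M$, the questions are independent of each other and of $x$. By (1), these assignments contribute at most

$$Q^{|S|}(2/Q)^{|M'|-|J'|}\le2^T\,Q^{n_0-\lambda|J|}$$

to the mean of $n_J$. Summing over $S$ and $J$ shows that

$$\Phi:=\sum_{J\subseteq c}n_J\,Q^{-n_0+\lambda|J|}$$

has mean at most $2^{R+2T}$ under $P_M$. By (2),

$$\mathbb E\log\Phi\le\alpha+(R+2T)\beta. \tag{14}$$

Call a text $a\in c$ *heavy* if the realized value of $x_{\partial a}$ has probability greater than $Q^{-\lambda/2}$ under $\mu(\cdot\mid V)$. From now on, let $J$ be the random set of heavy texts.

We describe $x$, given $V$, in three parts:

1. The set $J$ has entropy at most $T\beta$.
2. Given $(V,J)$, there are at most $Q^{\lambda|J|/2}$ possibilities for $x_{\partial J}$.
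3. Given $(V,J,x_{\partial J})$, there are at most $n_J\le\Phi\,Q^{n_0-\lambda|J|}$ possibilities for $x$.

Consequently,

$$H(x\mid V)\le T\beta+n_0-\frac\lambda2\,\mathbb E|J|+\mathbb E\log\Phi.$$

Together with (13) and (14), this gives

$$\mathbb E|J|\le\frac2\lambda\big(2\alpha+\alpha'+(R+3T)\beta\big). \tag{15}$$

### A.3 Independent posterior samples

Draw $x^1,\dots,x^k$ independently from $\mu(\cdot\mid V)$. Conditional independence given $(Y_c,W)$ implies

$$I(x^1,\dots,x^k;Y_c\mid W)\le k\,I(x;Y_c\mid W).$$

Therefore

$$\mathrm{KL}(\mu_{Y_c|x^1,\dots,x^k,W}\|p_c)\le\mathrm{KL}(\mu_{Y_c|W}\|p_c)+k\,I(x;Y_c\mid W). \tag{16}$$

By (6), $\mathrm{KL}(\mu_Y\|p)\le\alpha+T$. Since $p$ is a product, the chain rule bounds $\mathrm{KL}(\mu_{Y_c|Y_{\Gamma\setminus c}}\|p_c)$ by the same quantity. Conditioning further on $\pi_{\le j}$ adds at most its entropy. Thus

$$\mathrm{KL}(\mu_{Y_c|W}\|p_c)\le\alpha+T+B(N+1). \tag{17}$$

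This is the only place where the size of the learner is used.

For $a\in c$, put $u_t=x^t_{\partial a}$. Let $\rho_a$ count the indices $t\le k$ with $u_t\notin\operatorname{sp}(u_1,\dots,u_{t-1})$, always counting $t=1$. Given $V$ and the earlier samples, the values in this set that are not heavy have total probability at most $mQ^{-\lambda/2}\le Q^{-\lambda/4}$. Hence

$$\mathbb E\rho_a\ge k\big(1-\Pr\{a\in J\}-Q^{-\lambda/4}\big). \tag{18}$$

Every sample satisfies every text in $c$. Under $p_a$, the answer is uniform and independent of the question. By (1), the $p_a$-probability that a text is satisfied by all $k$ given samples is at most $(2/Q)^{\rho_a}$.

A law supported on an event of reference probability $t$ has divergence at least $\log(1/t)$. The left side of (16) is therefore at least

$$(1-\beta)\sum_{a\in c}\mathbb E\rho_a\ \ge\ k\Big(|c|-\mathbb E|J|-T\big(\beta+Q^{-\lambda/4}\big)\Big),$$

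where we used (18) and $\rho_a\le k$. Substitute this and (17) in (16), divide by $k$, and apply (15). The result is (11). ∎

## Appendix B: Calculation of $b_\lambda(G)$ for random graphs

**Lemma 10.** *Let $r$ be regular. Ordinary peeling reaches at least $(z-o(1))R$ concepts with high probability. For every $\delta>0$ and all sufficiently small $\lambda>0$, we have $b_\lambda(G)\le(z+\delta)R$ with probability at least $1-\delta$ for large $R$.*

*Proof.* Let $K_\ell$ be the set reached by $\ell$ parallel rounds of ordinary peeling. Define $z_0=0$ and $z_{\ell+1}=1-e^{-r\Omega'(z_\ell)}$, so that $z_\ell\uparrow z$.

We use the standard density evolution limits [7, 24]. For fixed $\ell\ge1$, the following counts, divided by $R$, converge in probability:

| Count | Limit |
|---|---|
| Concepts in $K_\ell$ | $z_\ell$ |
| Texts with exactly one concept outside $K_\ell$ | $r(1-z_\ell)\big(\Omega'(z_\ell)-\Omega'(z_{\ell-1})\big)$ |
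| Texts with exactly two concepts outside $K_\ell$ | $r(1-z_\ell)^2\,\Omega''(z_\ell)/2$ |

Let $\ell\to\infty$ sufficiently slowly. This proves the first assertion. Let $U_0$ be the complement of $K_\ell$, of size $n=(1-z+o(1))R$. Call $\partial a\cap U_0$ the *residue* of text $a$. Only $o(n)$ residues have size one.

Condition on $K_1,\dots,K_\ell$, on the degrees, and on all sets $\partial a\cap K_\ell$. Replacing residues by other subsets of $U_0$ of the same sizes leaves the first $\ell$ rounds unchanged. The residues are therefore independent uniform subsets of their given sizes.

*Residues of size two.* These form a random multigraph on $U_0$, with mean degree tending to $r(1-z)\Omega''(z)<1$. In such a subcritical graph, the component size of a given vertex has a uniformly exponential tail, and the expected number of cycles is bounded [25].

By Markov's inequality, there is a constant $C_0$ such that, with probability at least $1-\delta/2$, there are $o(n)$ cycles and the fourth powers of the component sizes sum to at most $C_0n$. Fix such a multigraph. By Hölder's inequality,

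$$\text{any }w\text{ components contain at most }(C_0n)^{1/4}w^{3/4}\text{ concepts.} \tag{19}$$

*Residues of size at least three.* By (19), the expected number of these inside a fixed union of $w$ components is at most $C_1n(w/n)^{9/4}$, for a constant $C_1$. A sum of independent indicators with mean $\nu$ reaches $t$ with probability at most $(e\nu/t)^t$. Hence, for a constant $C_2$, the probability that some $w$ components contain at least $0.9w+\sqrt n$ such residues is at most

$$\Big(\frac{en}w\Big)^w\Big(C_2(w/n)^{5/4}\Big)^{0.9w+\sqrt n}.$$

Since $0.9\cdot5/4>1$, there is a constant $\sigma\in(0,\delta/2)$ for which this is at most $2^{-\sqrt n}$ whenever $1\le w\le\sigma n$. With high probability, none of these events occurs.

*Block peeling cannot pass size $\sigma n$ in $U_0$.* At any stage of a $\lambda$-peeling sequence, let $S$ be the set of learned concepts in $U_0$. All but at most $\lambda R$ of them were matched to distinct texts whose residues are nonempty subsets of $S$.

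Suppose $|S|\le\sigma n$, and let $w$ be the number of components that meet $S$. Inside $S$ there are

- $o(n)$ residues of size one,
- at most $|S|-w+o(n)$ residues of size two, and
- at most $0.9w+\sqrt n$ larger residues.

It follows that $|S|-\lambda R\le|S|-0.1w+o(n)$, so $w\le10\lambda R+o(n)$. For sufficiently small $\lambda$, (19) then gives $|S|<\sigma n/2$.

Thus $|S|$ never lies in $[\sigma n/2,\sigma n]$. It starts at zero, and for small $\lambda$ and large $R$ each step increases it by at most $\lceil\lambda R\rceil<\sigma n/2$. It therefore stays below $\sigma n/2$. Every $\lambda$-peelable set has size at most $|K_\ell|+\sigma n/2\le(z+\delta)R$. ∎
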